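# How Far Must Voters See? One-Shot Liquid Democracy on Random Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transitive delegation lets a voter be represented by an expert she has never heard of. We ask how much of the network voters must see for this to happen when they all choose their proxies at once. We consider $n$ voters with a common interest and i.i.d. continuous accuracies on a random regular network of fixed degree at least four. Each applies the same rule to her neighborhood of radius $r$. The radius needed for most votes to reach the most accurate $n^{-\alpha}$ fraction of voters is $\Theta(\log\log n)$ if $0<\alpha<1/2$, and $\Theta(\log n)$ if $1/2<\alpha<1$. The jump occurs because, under every rule of radius $o(\log n)$, a typical delegation chain stops or closes a cycle within $n^{1/2+o(1)}$ steps.

## 1 Introduction

In liquid democracy a vote travels from proxy to proxy until it reaches a *guru*, who casts it. Bloembergen, Grossi and Lackner (2019) model the choice of a proxy as a game in which voters seek accurate gurus. If interests are common, voting is free and the network is undirected and connected, every pure equilibrium sends all votes to the most accurate voter. The authors observe that optimal delegations may depend on distant voters. They also simulate a one-shot scenario in which each voter greedily picks the best option among her neighbors. There, votes get stuck at local optima or, when voting is costly, in cycles.

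Is this the fault of greed or of short sight? More precisely: *how far must voters see for their simultaneous choices to carry most votes to a top expert, under the best possible rule?*

**Contribution.** We answer this question for random $\Delta$-regular networks, one of the topologies in those simulations, with fixed $\Delta\ge4$, common interest and i.i.d. continuous accuracies. Call the top $n^{-\alpha}$ fraction of voters experts. A typical voter is at distance $\Theta(\log n)$ from the nearest one.

- For $0<\alpha<1/2$, radius $\Theta(\log\log n)$ is necessary and sufficient. The ratio of our upper and lower constants tends to $1$ as $\Delta$ grows.
- For $1/2<\alpha<1$, the required radius is $(\alpha-\frac12)\log_\Delta n$, up to an absolute constant factor.

Thus seeing polylogarithmically many people suffices to be represented by one of the best $n^{0.51}$ voters, while seeing $n^{o(1)}$ people does not suffice for the best $n^{0.49}$. The result (Theorem 4) follows from three theorems on the length of delegation chains. The central one is a square-root barrier that holds for arbitrary rules of small radius (Theorem 3). Three elementary statements are proved in the Appendix.

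**Related Work.** Kahng, Mackenzie and Procaccia (2018) and Caragiannis and Micha (2019) prove worst-case limitations of local delegation for the correctness of the majority outcome. We study the accuracy of a voter's own guru, with the radius as a parameter. Escoffier, Gilbert and Pass-Lanneau (2019) analyze equilibria and dynamics when voters know where their neighbors' votes end up. Christoff and Grossi (2017) and Brill et al. (2026) study delegation cycles. Hutchcroft, Rospuskova and Tamuz (2026) consider local information in coordination games. To our knowledge, the radius needed for delegation has not been studied.

The closest technical work concerns *sinkless orientation*, in which every vertex must obtain an outgoing edge. Its randomized distributed complexity is $\Theta(\log\log n)$ (Brandt et al., 2016; Ghaffari and Su, 2017). This anticipates the doubly exponential scale of Theorem 1, where our contribution is a direct construction with an explicit exponent. Theorem 2 adapts the round elimination of Brandt et al., in a form inspired by Marks (2016). Their bound shows that failures occur somewhere. We also need to show that chains cannot steer around them.

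Neither result addresses long cycles. The $\sqrt n$ bound is classical for uniformly random maps (Flajolet and Odlyzko, 1990), and Feige, Patt-Shamir and Vardi (2017) bound path lengths for particular neighbor-selection schemes. Theorem 3 must also handle rules designed to keep chains apart. Its merging lemma was suggested by the theorem of Khoury and Schild (2025) that $r$-round matching algorithms leave a vertex unmatched with probability at least $2^{-O(r)}$. The proof is different.

## 2 Preliminaries

### 2.1 Delegation Games on Random Networks

Fix $\Delta\ge4$ and let $b=\Delta-1$. Implied constants may depend on $\Delta$. The network is a uniformly random $\Delta$-regular graph on $n$ voters, with $\Delta n$ even. We write *whp* for "with probability tending to $1$". Accuracies $q_v\in[\frac12,1]$ are i.i.d. with a continuous distribution function $F$, independently of the network. Voter $v$ is an *expert* if $1-F(q_v)\le\varepsilon$, which has probability $\varepsilon$.

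Each voter chooses a proxy $d_v$, either a neighbor or herself. The *chain* of a fixed voter $v_0$ is given by $v_{t+1}=d_{v_t}$. Its *length* $\tau$ is the number of distinct voters on it. If it reaches a fixed point, that voter is the guru of $v_0$, and the utility of $v_0$ is the guru's accuracy. Otherwise her utility is $\frac12$. This is the homogeneous, effortless game of Bloembergen et al.

On a connected network, every pure Nash equilibrium gives everyone utility $\max_v q_v$. Indeed, the best voter can secure this utility, and any neighbor of a voter who has it can obtain it too.

### 2.2 Horizons and Rules

The *label* of $v$ consists of $q_v$ and an independent uniform *tag* $\xi_v\in[0,1)$, which allows randomized and locally correlated choices. The *view* $B_r(v)$ is the rooted labeled graph formed by the walks of length at most $r$ from $v$.

A *rule with horizon* $r\ge1$ determines $d_v$ from $B_r(v)$, measurably and consistently with isomorphisms. It may depend on $n$, $F$ and $\varepsilon$. On the null event that her view contains equal tags, a voter votes directly. The *success probability* is the probability that $v_0$ has an expert guru. It equals the expected fraction of voters who do.

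Throughout, put
$$m=2b^r,\qquad D=\Delta^{2r+1}.$$
Then $|B_r(v)|\le m$, $m^2\le D$ and $|B_{2r}(v)|\le D$.

We use the configuration model, which pairs $\Delta$ half-edges per voter uniformly at random. It gives a simple graph with probability bounded away from zero, and conditionally on this the graph is uniform (Bollobás, 1980). Statements that hold whp therefore transfer to our network. On non-simple views we let voters vote directly.

We expose pairings only when they are needed. A pairing is a *collision* if it leads to a voter already discovered. With at most $Y$ voters discovered, this has conditional probability at most $Y/n$. We also run rules on *the tree*, meaning the infinite $\Delta$-regular tree with i.i.d. labels.

**Fact 1.** *(a) For every integer $L\ge1$, the success probability is at most $\varepsilon mL+\mathbb P(\tau>L)$. (b) If $mL=o(\sqrt n)$ and $\mathbb P(\tau>L)$ tends to $0$ or to $1$ on the tree, it has the same limit on the random network.*

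**Fact 2.** *On the tree, let a property of views have probability $p$. For each $t$, the probability that $\tau>t$ and $B_r(v_t)$ has the property is at most $Dp$.*

## 3 Delegation Chains under Limited Horizons

### 3.1 Locally Positive Delegations

In our setting, a delegation is *locally positive* in the sense of Bloembergen et al. if the proxy is more accurate than the delegator. Such delegations cannot find rare experts, whatever the voters know.

**Proposition 1.** *On any network of maximum degree $\Delta$ with i.i.d. continuous accuracies, a rule that makes only locally positive delegations has success probability at most $e^\Delta\varepsilon$.*

Votes must therefore sometimes pass to less accurate voters, and something other than accuracy must prevent cycles. We use the *tag orientation*, which directs an edge $u\to v$ if the fractional part of $\xi_v-\xi_u$ is less than $\frac12$. On the tree, these directions are independent fair coin flips.

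**Example 1.** Take horizon $1$ on the tree. Let experts and voters with no outgoing edge vote, and let everyone else delegate to her out-neighbor with the least tag. Each new voter on a chain is an expert with probability $\varepsilon$, and independently has no outgoing edge with probability at most $2^{-b}$. The success probability is therefore at least $\varepsilon/(\varepsilon+2^{-b})$. Voters who see $\Delta$ others can thus reach experts who are exponentially rare in $\Delta$.

### 3.2 Existence of Long Chains

A larger horizon lets voters avoid dead ends. Put $\mu=b/2>1$.

**Theorem 1.** *For every integer $K\ge1$ there is $c>0$ with the following property. There are rules with horizon $(K+2)\ell$, which ignore accuracies, such that on the tree*
$$\mathbb P\big(\tau>\exp(c\mu^{K\ell})\big)\to1\qquad\text{as }\ell\to\infty.$$

*Proof.* We look for regular subtrees of a branching process, an idea familiar from Pakes and Dekking (1991). An *heir* of $v$ is the endpoint of a directed path of length $\ell$ from $v$ in the tag orientation.

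If one edge at $v$ is ignored, the directed descendants of $v$ form a Galton–Watson tree with offspring law $\mathrm{Bin}(b,\frac12)$. Its $\ell$-th generation has mean $\mu^\ell$ and second moment $O(\mu^{2\ell})$. By the Paley–Zygmund inequality, this generation has at least $M_1=\lceil\mu^\ell/2\rceil$ members with probability at least a constant $a>0$.

Let $M=\lfloor aM_1/(2K)\rfloor$, which is positive for large $\ell$, and let $M_j=(K+2-j)M$ for $2\le j\le K+1$. Every voter has *grade* $0$. A voter has grade $j\ge1$ if at least $M_j$ of her heirs have grade $j-1$. This depends only on her directed descendants down to depth $j\ell$.

Let $\pi_j$ be the largest conditional probability, given these descendants, that a voter of grade $j$ does not have grade $j+1$. Distinct heirs have independent descendant trees. Since $M_2\le aM_1/2$, Chernoff's bound gives $\pi_1\le e^{-aM_1/8}$.

For $2\le j\le K$, fix $M_j$ heirs of grade $j-1$. Failure requires more than $M$ of them to lack grade $j$, so
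$$\pi_j\le2^{M_j}\pi_{j-1}^{M}.$$
By induction, $\pi_j\le\exp(-c_j\mu^{j\ell})$ for large $\ell$, with constants $c_j>0$ depending on $K$ and $\Delta$.

Call a voter of grade $K$ a *hub*. Call a voter a *carrier* if she has a directed path of length between $1$ and $\ell$ to a hub. The rule is as follows, with ties broken by tags.

- A carrier delegates to the next voter on such a path.
- A non-carrier within distance $\ell$ of a carrier delegates along a shortest undirected path to a nearest carrier.
- Everyone else votes.

Horizon $(K+2)\ell$ suffices for these decisions.

Consider the at least $b^\ell$ voters at distance $\ell$ from $v_0$, and their disjoint subtrees pointing away from $v_0$. Within her subtree, each has grade $K+1$ with probability at least $a\prod_{j\le K}(1-\pi_j)\ge a/2$, and she is then a carrier. Hence the chain reaches a carrier whp.

Call a hub *stuck* if she is not a carrier. A given voter is a stuck hub with probability at most $\pi_K$. The proxy of a carrier is a carrier or a stuck hub, and a directed walk in a tree never repeats a vertex. So a chain that reaches a carrier and has $\tau\le L$ contains a stuck hub. By Fact 2, this has probability at most $LD\pi_K$. For $L=\lfloor\exp(c_K\mu^{K\ell}/2)\rfloor$ this tends to $0$, because $D=e^{O(\ell)}$. ∎

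### 3.3 Unavoidable Short Cycles

On the tree, a chain ends when someone votes or two neighbors choose each other. No rule can postpone this for more than doubly exponentially many steps.

**Theorem 2.** *On the tree, every rule with horizon $r$ satisfies $\mathbb E\tau\le\exp\big(O(r(2\Delta)^r)\big)$.*

*Proof.* We construct a label distribution that blocks chains in all directions, and compare it with the true distribution only along the path actually taken. Put
$$\kappa=2\Delta,\qquad\lambda_k=2\kappa^k\ln\big(4(r+1)\Delta D\big),\qquad\beta_k=e^{-\lambda_k}.$$

*Step 1: eliminating rounds.* For adjacent $u,w$, let $\Lambda_k(u,w)$ be the set of voters at distance $k$ from $w$ and $k+1$ from $u$. Let $E_k=B_k(u)\cup B_k(w)$ and $E_{-1}=\emptyset$. As sets of voters,
$$B_k(u)=E_{k-1}\sqcup\Lambda_k(w,u),\qquad E_k=B_k(u)\sqcup\Lambda_k(u,w).$$
Conditioning on a set of voters will mean fixing their labels and integrating out the rest.

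Let $A_r(u,w)=\{d_u=w,\ d_w\ne u\}$. For $k=r,\dots,0$, define
$$C_k(u,w)=\big\{\mathbb P(A_k(u,w)\text{ fails}\mid B_k(u))<\beta_k\big\},$$
$$A_{k-1}(u,w)=\big\{\mathbb P(C_k(u,w)\mid E_{k-1})\ge2\beta_k\big\}.$$
Thus $A_k$ depends only on $E_k$, and $C_k(u,w)$ only on $B_k(u)$.

We claim that $A_k(u,w)$ and $A_k(w,u)$ are disjoint. This is clear for $k=r$. Suppose it holds for $k$, but some labeling of $E_{k-1}$ satisfies both $A_{k-1}(u,w)$ and $A_{k-1}(w,u)$. Label $\Lambda_k(w,u)$ conditionally on $C_k(u,w)$, and independently label $\Lambda_k(u,w)$ conditionally on $C_k(w,u)$. Each of $A_k(u,w)$ and $A_k(w,u)$ now fails with probability less than $\beta_k/(2\beta_k)=\frac12$. So both can hold, a contradiction.

The events $A_{-1}(u,w)$ and $A_{-1}(w,u)$ depend on no labels and are equal by symmetry. Being disjoint, they are empty. Also, the event $X_k(u,w)=C_k(u,w)\setminus A_{k-1}(u,w)$ depends only on $B_k(u)$ and has probability at most $2\beta_k$.

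*Step 2: the blocking distribution.* Root the tree at $v_0$ and condition on arbitrary labels in $B_r(v_0)$. Let $\mathcal C$ be the set of edges $e=(u,w)$ from depth $2r+1$ to depth $2r+2$. Then $|\mathcal C|\le\Delta D$, and the conditioning does not affect the events $X_k(e)$.

The *blocks* $\Lambda_k(e)$, for $e\in\mathcal C$ and $0\le k\le r$, are disjoint. The block $\Lambda_k(u,w)$ lies deeper than all of $B_k(u)$. Define $\mathbb Q$ by drawing labels in order of depth, with one change: if $C_k(e)$ fails, draw $\Lambda_k(e)$ conditionally on the failure of $A_k(e)$.

Given everything drawn earlier, this block has density at most $e^{\lambda_k}$. Hence every event $G$ depending only on a set $Z$ of voters satisfies
$$\mathbb Q(G)\le e^{\omega(Z)}\mathbb P(G),\tag{1}$$
where $\omega(Z)$ is the sum of $\lambda_k$ over the blocks $\Lambda_k(e)$ that meet $Z$.

Fix $(u,w)\in\mathcal C$, and let $Z_w$ consist of the voters within distance $r$ of the path from $v_0$ to $w$. Suppose that the tail of $e\in\mathcal C$ is at distance $2i$ from $u$. Then $\Lambda_j(e)$ is at distance $2i+j+1$ from $u$, and at distance at least $i+j$ from the path. Only $i\le r$ matters, and for each such $i$ there are at most $b^{i+1}$ edges $e$. Summing geometric series, with $\kappa=2b+2$, gives
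$$\omega(B_k(u))\le\frac{\lambda_k}{\kappa-1}\sum_{i\ge0}\frac{b^{i+1}}{\kappa^{2i}}\le\frac{\lambda_k}2,\qquad
\omega(Z_w)\le\frac{\lambda_{r+1}}{\kappa-1}\sum_{i\ge0}\frac{b^{i+1}}{\kappa^{i}}\le\lambda_{r+1}.\tag{2}$$

*Step 3: trapping the chain.* By (1) and (2), $\mathbb Q(X_k(e))\le2e^{-\lambda_0/2}$. A union bound shows that, with $\mathbb Q$-probability at least $\frac12$, no $X_k(e)$ occurs. In that case the failure of $A_{k-1}(e)$ implies that of $C_k(e)$, and hence that of $A_k(e)$. So $A_r(e)$ fails for every $e\in\mathcal C$, and $\tau\le2r+3$.

Partition the event $\{\tau\le2r+3\}$ according to the voter $v_{\tau-1}$. Each part depends only on a single set $Z_w$. Applying (1) and (2) to each part yields
$$\mathbb P(\tau\le2r+3\mid B_r(v_0))\ge\tfrac12e^{-\lambda_{r+1}}.$$
Given the views of $v_0,\dots,v_t$ and $\tau>t+1$, the labels beyond $B_r(v_t)$ on the side of $v_{t+1}$ are unexposed. The same bound therefore applies to $\tau-t$. Iterating gives $\mathbb E\tau=O(re^{\lambda_{r+1}})$. ∎

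### 3.4 Unavoidable Long Cycles

In a finite network, a chain can also return to its distant past. Merely passing close to it need not close a cycle, since a rule might arrange delegations into lanes that never merge. We show that no rule with a short horizon can do this.

**Theorem 3.** *Suppose that $r=r(n)$ satisfies $D=\Delta^{2r+1}\le n^{1/40}$. For every sequence of rules with horizon $r$, the chain of a fixed voter in the random network whp satisfies*
$$\tau\le\lceil D\sqrt n\ln n\rceil .$$

**States.** A *state* $(B,u)$ is a view in the tree together with a marked neighbor $u$ of its center. It is *live* if the center delegates to a neighbor other than $u$. All functions of states below are invariant under isomorphisms and vanish on states that are not live. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are those of $L^2$ under i.i.d. labels.

Write $S_t=(B_r(v_t),v_{t-1})$. On the tree, these states form a Markov chain, killed at its first non-live state. For live $s$, let $Pf(s)$ be the expected value of $f$ at the next state. For live $(B,u)$, also define
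$$Jf(B,u)=\sum_{u'\ne u}f(B,u'),$$
where $u'$ ranges over the neighbors of the center. Exchanging $u$ and $u'$ shows that $J$ is self-adjoint.

We need explicit transition densities. For live $s,s'$ and $t\ge2r+1$, a *route* from $s$ to $s'$ consists of two choices:

1. one of the $b^{t-r}$ paths of length $t-r$ from the center of $s$ that avoid its marked neighbor;
2. one of the $b^r$ edges that leave the view $s'$ on the side of its marked neighbor.

Identify the last edge of the path with the chosen edge, so that the path enters $s'$. The two views then lie disjointly in a tree, with their centers at distance $t$. Label all other voters independently. Let $p_t(s,s')$ be the sum, over all routes, of the probability that the chain runs from the first center to the second. Then
$$P^tf(s)=\langle p_t(s,\cdot),f\rangle,\qquad 0\le p_t\le b^{2r}.\tag{3}$$

To obtain the identity, sum over the $b^t$ possible paths of the chain. The final view of each path is disjoint from $s$, so its labels are i.i.d. By symmetry, summing over the last $r$ steps is equivalent to summing over the $b^r$ entry edges. For the bound, note that the first $t-2r$ steps are chosen by voters who see no label of $s'$. Their probabilities sum to at most $1$, and $b^{2r}$ choices of route remain.

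The following lemma says that any nearly stationary traffic of votes must often enter a voter along two different edges.

**Lemma 1 (Merging).** *Every bounded function $g\ge0$ on live states satisfies*
$$\|g\|^2\le D^2\big(\langle g,Jg\rangle+2\langle g,g-Pg\rangle\big).$$

*Proof.* For adjacent voters in the tree, put
$$g_{uv}=g(B_r(v),u),\qquad h_{vw}=\mathbf 1[d_v=w]\sum_u g_{uv}.$$
Since $g$ is supported on live states, $\sum_wh_{vw}=\sum_ug_{uv}$ and $h_{vw}g_{wv}=0$. Symmetry among the neighbors of $v$ gives
$$\mathbb Eh_{vw}^2=\frac1\Delta\mathbb E\Big(\sum_ug_{uv}\Big)^2=\|g\|^2+\langle g,Jg\rangle,\qquad\mathbb E[h_{vw}g_{vw}]=\langle g,Pg\rangle.$$
Therefore
$$\eta^2:=\mathbb E(g_{vw}-h_{vw})^2=\langle g,Jg\rangle+2\langle g,g-Pg\rangle.$$
The net outflow $O_z=\sum_y(g_{zy}-g_{yz})$ at a voter $z$ equals $\sum_y(g_{zy}-h_{zy})$, so its $L^2$ norm is at most $\Delta\eta$.

Fix an edge $vw$, and let $U$ be the set of voters within distance $2r$ of $v$ on her side of this edge. In $\sum_{z\in U}O_z$ the internal edges cancel. What remains is $g_{vw}-g_{wv}$, together with terms $g_{zy}-g_{yz}$ for the far boundary edges.

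Each far term has mean zero by symmetry. It is also independent of $g_{vw}$, since $z$ and $y$ are at distance more than $2r$ from $w$. Multiplying by $g_{vw}$ and taking expectations, we get
$$\|g\|^2=\mathbb E[(g_{vw}-h_{vw})g_{wv}]+\sum_{z\in U}\mathbb E[g_{vw}O_z]\le(1+\Delta|U|)\,\eta\,\|g\|.$$
Finally, $|U|=\sum_{j=0}^{2r}b^j\le\Delta^{2r}-1$, so $\|g\|\le D\eta$. ∎

*Proof of Theorem 3.* Let $L=\lceil D\sqrt n\ln n\rceil$ and $T=16D^3$. Let $\bar p$ and $\bar P$ be the averages of $p_t$ and $P^t$ over $2r+1\le t\le2r+T$. For a live state $s$, put $\phi_s=J\bar p(s,\cdot)$. By (3), $0\le\phi_s\le D$.

Work in the configuration model, and let functions of states vanish on views that are not trees. At time $j$, expose the view of $v_j$, and let $\mathcal F_j$ be everything exposed so far. Every exploration below discovers at most $Y=O(mL)$ voters and makes at most $Y$ pairings.

A *branch* of a tree view is a component left after deleting the center. It is *open* at a given time if each of its voters at distance $r$ from the center still has $b$ unpaired half-edges. A branch that is open at time $j$ contains none of $v_0,\dots,v_j$, since the view of such a voter would have exposed some of those half-edges.

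- A time $j\ge1$ is *clean* if $\tau>j+1$, the view of $v_j$ is a tree, and its branch containing $v_{j+1}$ is open at time $j$.
- A pair $1\le i<j$ is *clean* if $j$ is clean, the view of $v_i$ is a tree disjoint from that of $v_j$, and all its branches except those containing $v_{i-1}$ and $v_{i+1}$ are open at time $j$.

Both conditions are determined by $\mathcal F_j$. Define
$$W=\sum_{\text{clean pairs }i<j<L}\phi_{S_j}(S_i).$$
This measures the opportunities the chain has had to close a cycle. We show that $W$ has small expectation, but is large if the chain is long.

*Step 1: $\mathbb EW\le2\Delta n$.* Condition on $\mathcal F_j$. Fix a clean pair $(i,j)$, a neighbor $u\notin\{v_{i-1},v_{i+1}\}$ of $v_i$, and $t\in[2r+1,2r+T]$. Fix a route of length $t$ from $S_j$ to $(B_r(v_i),u)$ that begins with the edge to $v_{j+1}$. Other routes contribute nothing to $p_t$.

Interpret the choices in the route as choices of half-edges. Expose its initial path, and then the views along the route. The one prescribed pairing, which enters $B_r(v_i)$, has probability at least $1/(\Delta n)$. There are at most $2Tm$ other pairings, and $TmY/n=o(1)$. So the probability that the prescribed pairing occurs with no other collision is at least
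$$\frac1{\Delta n}\Big(1-\frac Yn\Big)^{2Tm}\ge\frac1{2\Delta n}.$$

Both relevant branches are open, so on this event the views along the route are distributed exactly as in the definition of $p_t$. If the chain follows the route, its first repetition is $v_{j+t}=v_i$, and thus $\tau=j+t$. These outcomes are disjoint for different choices of $i$, $u$, $t$ and route. Summing gives
$$\mathbb P\big(2r+1\le\tau-j\le2r+T\mid\mathcal F_j\big)\ge\frac{T}{2\Delta n}\sum_{i:\,(i,j)\text{ clean}}\phi_{S_j}(S_i).$$
The event on the left holds for at most $T$ values of $j$. Taking expectations and summing over $j$ proves the bound.

*Step 2: most pairs are clean.* The expected number of collisions up to time $L$ is at most $Y^2/n=O(D^3\ln^2n)$. So whp their number $c$ is at most $D^3\ln^3n$. Suppose that this holds and that $\tau>L$.

The graph $H$ exposed by time $L$ is connected and has $c$ more edges than a spanning tree. Extend the path $v_0,\dots,v_L$ to a spanning tree by breadth-first search from the whole path. This attaches to each $v_k$ a tree $H_k$ of depth at most $r$. Mark $k$ if $H_k$ contains an endpoint of a non-tree edge.

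Let $\mathcal R$ be the set of $j\in[1,L-1]$ with no marked index in $[j-2r,j+2r]$. It omits at most $2c(4r+1)=O(L^{2/3})$ of these times.

For $j\in\mathcal R$, no voter within distance $2r$ of $v_j$ in $H$ meets a non-tree edge. This has three consequences.

- The view of $v_j$ is a tree, and it is disjoint from the view of $v_i$ for $i<j-2r$.
- Its branches not containing $v_{j\pm1}$ lie in $H_j$. Since $H_j$ has depth at most $r$, they stay open until time $L$.
- Its branch containing $v_{j+1}$ is open at time $j$. Indeed, both ends of an edge leaving the view through that branch are at distance at least $r$ in $H$ from $v_0,\dots,v_j$, so the edge is in none of their views.

Thus every $j\in\mathcal R$ is clean, as is every pair $i,j\in\mathcal R$ with $j-i>2r$.

*Step 3: time averages.* Let $f$ be the indicator of the live states, or $\phi_s$ for a live state $s$ occurring anywhere in the network. We claim that whp, if $\tau>L$, then simultaneously for all such $f$ and all $j\le L$,
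$$\sum_{i\in\mathcal R,\ i<j}\big(\bar Pf(S_i)-f(S_i)\big)=O(D^4L^{2/3}).\tag{4}$$
Put
$$\psi=\frac1T\sum_{t=2r+1}^{2r+T}\ \sum_{k=0}^{t-1}P^kf.$$
Then $P\psi-\psi=\bar Pf-f$ and $0\le\psi\le2TD=32D^4$.

A state in the network is specified by a voter $w$ and one of her half-edges. Fix these, and expose $B_r(w)$ before exploring the chain. This fixes $f$ and $\psi$. (For the indicator, use any $w$.) Let $I$ be the set of clean times $i<L$ at which $B_r(v_i)$ is disjoint from $B_r(w)$. Whether $i\in I$ is known at time $i$.

For $i\in I$, the next state is generated as on the tree unless a collision occurs. Its conditional law is therefore within total variation distance $mY/n$ of the tree law. By Azuma's inequality, all partial sums of $\psi(S_{i+1})-P\psi(S_i)$ over $i\in I$ have absolute value at most
$$32D^4\big(L^{2/3}+LmY/n\big)=O(D^4L^{2/3}),$$
except with probability at most $2L\exp(-L^{1/3}/2)$. This permits a union bound over the $\Delta n+1$ choices of $f$.

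If $\tau>L$, at most $D$ of the voters $v_0,\dots,v_L$ have views meeting $B_r(w)$. So on the event of Step 2, both $I$ and $\mathcal R$ omit only $O(L^{2/3})$ times. The sum of $\psi(S_{i+1})-\psi(S_i)$ over all $1\le i<j$ telescopes, and (4) follows.

*Step 4: a long chain has large $W$.* Suppose that $\tau>L$ and that the conclusions of Steps 2 and 3 hold. Put $g_j=\bar p(S_j,\cdot)$, and let $g$ be the average of the $g_j$ over $j\in\mathcal R$.

Applying (4) to the indicator shows that $g$ has integral $1-o(1)$. Hence $\|g\|\ge\frac12$ for large $n$. By (3),
$$\langle g_j,g-Pg\rangle=\frac{P^{2r+1}g(S_j)-P^{2r+T+1}g(S_j)}T\le\frac DT=\frac1{16D^2}.$$
Lemma 1 now gives $\langle g,Jg\rangle\ge1/(8D^2)$.

The quantities $\bar P\phi_{S_j}(S_i)=\langle g_i,Jg_j\rangle$ are symmetric in $i,j$ and lie in $[0,D]$. Apply (4) with $f=\phi_{S_j}$ for each $j\in\mathcal R$. Pairs with $|i-j|\le2r$ contribute only $O(rDL)$, so
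$$W\ge\frac12\sum_{i,j\in\mathcal R}\langle g_i,Jg_j\rangle-O(D^4L^{5/3})\ge\frac{|\mathcal R|^2}{16D^2}-O(D^4L^{5/3})\ge\frac{L^2}{20D^2}.$$
The last inequality uses $D^6\le n^{3/20}=o(L^{1/3})$.

By Step 1 and Markov's inequality,
$$\mathbb P(\tau>L)\le\frac{40\Delta nD^2}{L^2}+o(1)=o(1).\qquad∎$$

## 4 Quality of One-Shot Delegations

We can now answer the question of the introduction.

**Theorem 4.** *Consider the random $\Delta$-regular network with fixed $\Delta\ge4$ and i.i.d. continuous accuracies. Let $\varepsilon=n^{-\alpha}$ for a fixed $\alpha$, and define $r^-$ and $r^+$ as follows.*

| | $r^-$ | $r^+$ |
|---|---|---|
| $0<\alpha<\frac12$ | $\dfrac{\ln\ln n}{\ln(2\Delta)}$ | $\dfrac{\ln\ln n}{\ln((\Delta-1)/2)}$ |
| $\frac12<\alpha<1$ | $\frac1{40}(\alpha-\frac12)\log_\Delta n$ | $(\alpha-\frac12)\log_{\Delta-1}n$ |

*Fix $\delta\in(0,1)$. Every sequence of rules with horizon at most $(1-\delta)r^-$ has success probability tending to $0$. Some sequence of rules with horizon at most $(1+\delta)r^+$ has success probability tending to $1$.*

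*Proof. Lower bounds.* For $\alpha<\frac12$, we have $m=n^{o(1)}$, and Theorem 2 gives $\mathbb E\tau\le n^{o(1)}$ on the tree. Apply Markov's inequality and both parts of Fact 1 with $L=\lceil n^{\alpha/2}\rceil$.

For $\alpha>\frac12$, we have $D\le n^{(\alpha-1/2)/20}\le n^{1/40}$ for large $n$. By Theorem 3 and Fact 1(a), the success probability is at most
$$O\big(n^{1/2-\alpha}D^{3/2}\ln n\big)+o(1)=o(1).$$

*Upper bounds.* Fix a large $K$ and a small $\gamma>0$. Take the rule of Theorem 1 with the least $\ell$ such that $c\mu^{K\ell}\ge\ln n$, and let voters whose views are not trees vote directly. Its horizon is
$$\big(1+\tfrac2K+o(1)\big)\frac{\ln\ln n}{\ln\mu}.$$
By Fact 1(b), its chain whp contains more than $n^{1/2-\gamma}$ voters. The network and this chain are independent of the accuracies.

If $\alpha<\frac12$, choose $\gamma<\frac12-\alpha$. The chain then contains an expert whp, and it suffices to modify the rule so that experts vote.

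If $\alpha>\frac12$, we use small-set expansion (Hoory, Linial and Wigderson, 2006, Theorem 4.16). For every $\gamma>0$ there is $\zeta>0$ such that whp every set $S$ of at most $\zeta n$ vertices has at least $(\Delta-2-\gamma)|S|$ neighbors outside $S$. Choose $\gamma<1-\alpha$ and put
$$\rho=\big\lceil(\alpha-\tfrac12+2\gamma)\log_{b-\gamma}n\big\rceil.$$
Whp at least $n^{\alpha+\gamma}$ voters lie within distance $\rho$ of the chain, and so one of them is an expert.

Modify the rule so that experts vote, and every other voter within distance $\rho$ of an expert delegates along a shortest path to a nearest one. The modified chain follows the original until it comes within distance $\rho$ of an expert, and then ends at an expert. For large $n$ the horizon is $\rho$. Taking $K$ large enough and $\gamma$ small enough completes the proof. ∎

In terms of utilities, the best achievable shortfall from equilibrium has the same exponent over a very wide range of horizons.

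**Corollary 1.** *In the setting of Theorem 4, let accuracies be uniform on $[\frac12,1]$, and fix $\delta\in(0,\frac12)$.*

1. *Under some rule with horizon $O(\log\log n)$, whp all but $o(n)$ voters have utility at least $1-n^{-1/2+\delta}$. None of these voters could gain more than $n^{-1/2+\delta}$ by deviating, even with full information.*
2. *Under every rule with horizon $o(\log n)$, whp all but $o(n)$ voters fall at least $n^{-1/2-\delta}$ short of the equilibrium utility $\max_vq_v$.*

*Proof.* Here the experts are the voters with $q_v\ge1-n^{-\alpha}/2$. Whp the network is connected and $\max_vq_v\ge1-(\ln n)/n$. Apply Theorem 4 and Markov's inequality, with $\alpha=\frac12-\delta$ for the first claim and $\alpha=\frac12+\frac\delta2$ for the second. ∎

**Discussion.** Both explanations suggested in the introduction play a part. Insisting on a more accurate proxy confines most voters to gurus of constant quantile (Proposition 1). Dropping that requirement lets them reach the top $n^{1/2+o(1)}$ voters with a doubly logarithmic horizon. Beyond that point, limited information is the obstacle under every rule.

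Our rules are conventions that are approximate best responses for most voters, in the sense of Corollary 1. We do not show that they are exact Bayesian equilibria. The results also concern individual accuracy, rather than the correctness of the weighted majority.

## 5 Conclusions and Future Work

For homogeneous games with i.i.d. continuous accuracies on random regular networks of fixed degree at least four, we determined the order of the horizon needed to reach $n^{1-\alpha}$ experts, for every fixed $\alpha\in(0,1)$ other than $\frac12$. It changes from doubly logarithmic to logarithmic at $\sqrt n$ experts.

The critical case $\alpha=\frac12$ and the exact leading constants remain open. It would also be interesting to know whether exact Bayesian equilibria can match our rules, particularly when effort tempts experts to delegate, and where the barrier lies on scale-free networks.

## Appendix: Proofs of Fact 1, Fact 2, and Proposition 1

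*Proof of Fact 1.* (a) Fix the network and reveal the labels in the views of $v_0,\dots,v_{L-1}$ one at a time. At most $mL$ labels are revealed, and each is an expert's with conditional probability $\varepsilon$. If $\tau\le L$ and $v_0$ has a guru, the guru's label is among them.

(b) The same views determine whether $\tau>L$. In the configuration model, exposing them causes a collision with probability at most $(mL)^2/n=o(1)$. Until the first collision, the exploration can be coupled exactly with that of the tree. Limits $0$ and $1$ are preserved when we condition on the graph being simple. ∎

*Proof of Fact 2.* For $t\le2r$, take a union bound over $B_{2r}(v_0)$. For larger $t$, expose the views of $v_0,\dots,v_{t-2r-1}$, which determine $v_{t-2r}$. If $\tau>t$, then $v_t$ is one of the $b^{2r}$ voters lying $2r$ steps beyond $v_{t-2r}$. Their views contain no exposed label, so each has the property with conditional probability $p$. ∎

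*Proof of Proposition 1.* Success requires a path from $v_0$ along which accuracies increase and whose last voter is an expert. There are at most $\Delta^t$ paths with $t$ edges. On any one of them, the first $t$ accuracies increase with probability $1/t!$, and independently the last voter is an expert with probability $\varepsilon$. Summing over $t\ge0$ gives $e^\Delta\varepsilon$. ∎
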